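# A Short Proof That Regularization Drives the Winner's Curse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastani, Bastani, and McLaughlin (2026) proved that model-based policy evaluation can report a large gain when the true gain is zero, even with an accurate, stable, well-specified model, randomized treatments, and sample splitting. We give a short, self-contained proof of their result. One inequality from the normal equations of ridge regression, applied at two points, gives both accuracy and parameter stability. A comparison of signs then gives the winner's curse without locating the learned policy's threshold. No matrix is inverted or diagonalized, and the only tail bound used is Markov's inequality. The argument recovers every original bound with the same or better constants, and it removes the assumption linking sample size to signal strength.

## 1. Introduction

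When a fitted model both chooses a policy and scores it, the score tends to be too high. This is the *winner's curse* (Harrison and March 1984, Smith and Winkler 2006). One might expect the problem to disappear if the model is good and the score comes from a second model fitted to fresh data.

Bastani et al. (2026), henceforth BBM, show that it need not. They examine four defenses of model-based evaluation:

- **J1:** The fitted model is accurate, stable, and calibrated.
- **J2:** Historical treatments were randomized.
- **J3:** The model family contains the truth.
- **J4:** Policy learning and policy evaluation use separate samples.

Their main theorem (Proposition 3 in their Section 5) addresses all four at once. It gives a ridge regression example in which prediction error and variation across samples tend to zero, while the reported benefit of a useless policy stays bounded away from zero. Their proof passes through six lemmas and three auxiliary propositions, followed by an analysis of the learned treatment threshold. We know of no other proof. This paper replaces it with three short lemmas.

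### 1.1. Our Contributions

**One inequality for accuracy and stability.** BBM treat these properties separately. Accuracy uses matrix square roots, stability uses a resolvent identity, and each needs its own noise bound from a singular value decomposition. We bound the distance from the ridge estimator to an arbitrary reference point (Lemma 2). Taking that point to be the true parameter gives accuracy. Taking it to be the shrunken parameter gives stability.

**No threshold analysis.** A policy can change abruptly with the parameters that define it. BBM therefore solve for the learned threshold, keep its denominator away from zero, and expand a Gaussian integral around it. We use the fact that two models disagree on a decision only where the predicted treatment effect is no larger than the gap between their predicted effects (Lemma 3). This removes one hypothesis and two of the four terms in their error bound.

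**One exponential moment.** BBM verify Bernstein's condition for moments of every order, and then invoke the Bernstein and Laurent–Massart inequalities. We obtain all the concentration we need from $\mathbb E[e^{x^2/4}]=\sqrt2$ for a standard normal $x$ (Lemma 1).

### 1.2. Related Work

Three lines of work bear on our argument.

**The winner's curse and regularization bias.** The example and its interpretation are due to BBM. We also keep several ingredients of their proof: the reference pair $(\bar\Sigma,\bar\beta)$, entrywise control of the sample covariance, the comparison $\Sigma\preceq\hat\Sigma+\lambda I$, and the reduction of the noise to three dimensions. Hahn et al. (2018) earlier studied how shrinkage biases treatment effect estimates in observational data.

**Ridge regression.** Hsu et al. (2014) give general high-probability bounds under random design. Mourtada and Rosasco (2022) give an elementary analysis, but it concerns expected risk with bounded features and so does not yield the result here. Our Lemma 2 is an instance of the "basic inequality" method for least squares (van de Geer 2000). Controlling a regularized solution through the gradient at a reference point is also standard (Steinwart and Christmann 2008, Chapter 5), as is the Chernoff method used in Lemma 1 (Boucheron et al. 2013, Chapter 2).

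**Plug-in rules.** The sign comparison in Lemma 3 is the classical argument for plug-in classifiers (Devroye et al. 1996, Theorem 2.2). Qian and Murphy (2011) prove related bounds for treatment rules.

Our contribution is to combine these known tools into a shorter proof. No result from the works above is assumed.

## 2. Mathematical Formulation

We use BBM's example unchanged. Let the covariate $x\sim\mathcal N(0,1)$, treatment $t\sim\mathrm{Bernoulli}(p)$, and noise $\epsilon\sim\mathcal N(0,1)$ be independent. Given $b>0$, set

$$
\phi(x,t)=(t,\;x,\;tx)^\top,\qquad f^\beta(x,t)=\beta^\top\phi(x,t),\qquad \beta^*=(0,b,0)^\top .
$$

The outcome is $y=f^{\beta^*}(x,t)+\epsilon=bx+\epsilon$, so treatment has no effect.

A dataset consists of $n$ i.i.d. examples. Let $Z\in\mathbb R^{n\times3}$ have rows $\phi(x_i,t_i)^\top$, and write the outcome vector as $Y=Z\beta^*+\varepsilon$. The ridge estimator is

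$$
\hat\beta=\operatorname*{arg\,min}_{\beta\in\mathbb R^3}\Big\{\tfrac1n\|Z\beta-Y\|^2+\lambda\|\beta\|^2\Big\}.
$$

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The sample and population second-moment matrices are

$$
\hat\Sigma=\tfrac1nZ^\top Z,\qquad
\Sigma=\mathbb E[\phi\phi^\top]=\begin{bmatrix}p&0&0\\0&1&p\\0&p&p\end{bmatrix}.
$$

A parameter $\beta$ induces the policy $\pi^\beta(x)\in\arg\max_{t\in\{0,1\}}f^\beta(x,t)$, with any measurable rule for ties.

**Definition 1.** The *excess mean-squared error*, the *policy improvement* of $\beta$ as scored by $\beta'$, and the *optimism bias* are, respectively,

$$
\begin{aligned}
\mathcal E(\beta)&=\mathbb E_{x,t}\big[(f^\beta(x,t)-f^{\beta^*}(x,t))^2\big]=(\beta-\beta^*)^\top\Sigma(\beta-\beta^*),\\
\mathcal P(\beta;\beta')&=\mathbb E_x\big[f^{\beta'}(x,\pi^\beta(x))\big],\\
\mathcal R(\beta;\beta')&=\mathcal P(\beta;\beta')-\mathcal P(\beta;\beta^*).
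\end{aligned}
$$

## 3. Shrinkage Produces a Stable, Spurious Gain

### 3.1. Theoretical Analysis

If $p$ is near one, the features $x$ and $tx$ almost always coincide, and the penalty divides the slope $b$ between them. To make this precise, let $\bar\Sigma$ be the matrix $\Sigma$ at $p=1$, and put

$$
c=\frac{b}{2+\lambda},\qquad \bar\beta=(0,c,c)^\top .
$$

Then $\bar\beta$ solves the population ridge equations at $p=1$:

$$
\bar\Sigma(\beta^*-\bar\beta)=(0,\;b-2c,\;b-2c)^\top=\lambda\bar\beta. \tag{1}
$$

The model $\bar\beta$ predicts a treatment effect of $cx$. It treats those with $x>0$ and reports the gain $\mathbb E[(cx)_+]=c/\sqrt{2\pi}$, where $a_+=\max\{a,0\}$. The following result says that fitted models behave in nearly the same way.

**Proposition 1.** *Fix $b>0$, $\alpha\ge3$, and $\delta\in(0,1)$. Set*

$$
L=\log\frac{144}{\delta},\quad \Delta=\sqrt{\frac{120L}{n}},\quad \lambda=\alpha\Delta,\quad p=1-\frac\Delta2,\quad 
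\rho=\frac{4b}{\alpha}+2\sqrt{\frac{L}{\alpha\sqrt n}},
$$

*and suppose $\Delta\le1$. Let $\hat\beta,\hat\beta',\hat\beta'',\hat\beta'''$ be the ridge estimators from four datasets of size $n$. With probability at least $1-\delta$, the following hold together:*

- ***Accuracy:*** $\mathcal E(\hat\beta)\le 2b^2\lambda+8L/n$.
- ***Stability:*** $\|\hat\beta-\hat\beta'\|\le2\rho$ *and* $|\mathcal P(\hat\beta;\hat\beta')-\mathcal P(\hat\beta'';\hat\beta''')|\le4\rho$.
- ***Winner's curse:*** $\Big|\mathcal R(\hat\beta;\hat\beta')-\dfrac{b}{(2+\lambda)\sqrt{2\pi}}\Big|\le2\rho$.

The complete proof is in Appendix A.

### 3.2. Contextualizing Our Result

Proposition 1 contains BBM's Proposition 3. They use the same $\Delta$, $\lambda$, and $p$, and they assume

$$
\alpha\ge32,\qquad \lambda\le1,\qquad n^{1/4}\ge4\sqrt L/b .
$$

The first two conditions give $\alpha\ge3$ and $\Delta\le1/32$, so our hypotheses hold. We do not need the third. Their statement also allows $\delta\ge1$, where it is vacuous. Their error term is

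$$
R=3\rho+\frac{480b}{\alpha^2}+\frac{120L}{\alpha b\sqrt n},
$$

and the conclusions compare as follows.

| Bound | BBM, Proposition 3 | Proposition 1 |
|---|---|---|
| Excess MSE, at most | $2b^2\lambda+30L/n$ | $2b^2\lambda+8L/n$ |
| Distance between estimators, at most | $2\rho$ | $2\rho$ |
| Gap between reported improvements, at most | $2R$ | $4\rho$ |
| Optimism bias, at least | $\dfrac{b}{3\sqrt{2\pi}}-R$ | $\dfrac{b}{(2+\lambda)\sqrt{2\pi}}-2\rho$ |

Since $2\rho\le R$ and $2+\lambda\le3$, each bound in the last column implies the one beside it.

Now fix $b$ and $\delta$, take $\alpha=n^{1/4}$, and let $n\to\infty$. Then $\lambda\to0$ and $\rho\to0$. The accuracy and stability bounds vanish, while the interval for the optimism bias shrinks to the point $b/(2\sqrt{2\pi})$. This limit can be made as large as desired by increasing $b$.

## 4. Discussion and Broader Implications

The proof shows why sample splitting does not help in this example. Every fitted model is close to the same incorrect parameter $\bar\beta$, and any two models near $\bar\beta$ report nearly the gain that $\bar\beta$ reports for itself. The second fact is deterministic, so it does not matter whether the two models were trained on independent, overlapping, or identical datasets.

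The example shows that J1–J4 cannot guarantee a valid evaluation. It does not determine the bias in a given application. For refugee matching, which motivates BBM, Bansak et al. (2026) report model-free estimates similar to the earlier model-based ones.

## Appendix A. Proofs for Section 3

We work under the hypotheses of Proposition 1.

### A.1. Supporting Results

Let $\Pi$ be the orthogonal projection onto the column space of $Z$, and define the event

$$
G=\big\{\|\hat\Sigma-\Sigma\|\le3\Delta\ \text{ and }\ \|\Pi\varepsilon\|^2\le4L\big\}.
$$

The first lemma is the only step that bounds a probability.

**Lemma 1.** *We have $\mathbb P(G^c)\le11e^{-L}$.*

*Proof.* Each entry of $\hat\Sigma$ is the sample mean $\bar w$ of one of the four variables $w\in\{t,\,tx,\,x^2,\,tx^2\}$. All four satisfy $|w|\le1+x^2$, so

$$
16\,\mathbb E[e^{|w|/4}]\le16e^{1/4}\sqrt2<30 .
$$

For $|s|\le1/4$, the exponential series gives $e^{sw}\le1+sw+(4s)^2e^{|w|/4}$. Hence $\mathbb E[e^{sw}]\le\exp(s\,\mathbb E[w]+30s^2)$. Markov's inequality with $s=\pm\Delta/60$ now yields

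$$
\mathbb P\big(|\bar w-\mathbb E[w]|>\Delta\big)\le2e^{n(30s^2-|s|\Delta)}=2e^{-n\Delta^2/120}=2e^{-L}.
$$

So, except with probability at most $8e^{-L}$, all nine entries of $\hat\Sigma-\Sigma$ have magnitude at most $\Delta$. Its Frobenius norm, and therefore its operator norm, is then at most $3\Delta$.

Given $Z$, the variable $\|\Pi\varepsilon\|^2$ is a sum of squares of at most three independent standard normals. Thus $\mathbb E[e^{\|\Pi\varepsilon\|^2/4}]\le(\sqrt2)^3<3$, and Markov's inequality gives $\mathbb P(\|\Pi\varepsilon\|^2>4L)\le3e^{-L}$. ∎

The second lemma says that $\hat\beta$ is close to any point that nearly solves the noiseless normal equations. Define the residual and the norm

$$
g(\theta)=\hat\Sigma(\beta^*-\theta)-\lambda\theta,\qquad
\|u\|_\lambda^2=u^\top(\hat\Sigma+\lambda I)u=\tfrac1n\|Zu\|^2+\lambda\|u\|^2 .
$$

**Lemma 2.** *On $G$, every $\theta\in\mathbb R^3$ satisfies*

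$$
\|\hat\beta-\theta\|_\lambda\le\frac{\|g(\theta)\|}{\sqrt\lambda}+2\sqrt{\frac Ln}.
$$

*Proof.* Put $u=\hat\beta-\theta$. The normal equations $(\hat\Sigma+\lambda I)\hat\beta=Z^\top Y/n$ become $(\hat\Sigma+\lambda I)u=g(\theta)+Z^\top\varepsilon/n$. Take the inner product with $u$ and use $Zu=\Pi Zu$:

$$
\|u\|_\lambda^2=u^\top g(\theta)+\tfrac1n(Zu)^\top\Pi\varepsilon
\le\|u\|_\lambda\left(\frac{\|g(\theta)\|}{\sqrt\lambda}+\frac{\|\Pi\varepsilon\|}{\sqrt n}\right).
$$

The inequality is Cauchy–Schwarz together with $\|u\|\le\|u\|_\lambda/\sqrt\lambda$ and $\|Zu\|\le\sqrt n\,\|u\|_\lambda$. Finally, $\|\Pi\varepsilon\|\le2\sqrt L$ on $G$. ∎

The third lemma converts closeness of parameters into closeness of reported gains.

**Lemma 3.** *For all $\beta,\beta'\in\mathbb R^3$,*

$$
\Big|\mathcal P(\beta;\beta')-\frac{c}{\sqrt{2\pi}}\Big|\le\|\beta-\bar\beta\|+\|\beta'-\bar\beta\| .
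$$

*Proof.* Write $\tau=\beta_1+\beta_3x$ and $\tau'=\beta_1'+\beta_3'x$ for the two predicted treatment effects, and $\pi=\pi^\beta(x)$. Since $\mathbb E[x]=0$, we have $\mathcal P(\beta;\beta')=\mathbb E[\tau'\pi]$.

If $cx\,\pi\ne(cx)_+$, then either $cx<0\le\tau$ or $\tau\le0<cx$. In both cases $|cx\,\pi-(cx)_+|=|cx|\le|\tau-cx|$. Therefore, for every $x$,

$$
|\tau'\pi-(cx)_+|\le|\tau'-cx|+|\tau-cx| .
$$

Take expectations. We have $\mathbb E[(cx)_+]=c/\sqrt{2\pi}$. By Cauchy–Schwarz, $\mathbb E|\tau-cx|\le\sqrt{\beta_1^2+(\beta_3-c)^2}\le\|\beta-\bar\beta\|$, and likewise for $\tau'$. ∎

### A.2. Proof of Proposition 1

By Lemma 1 and a union bound, $G$ holds for all four datasets with probability at least $1-44e^{-L}\ge1-\delta$. Assume that it does.

**Accuracy.** Apply Lemma 2 at $\theta=\beta^*$, where $\|g(\beta^*)\|=\lambda b$. Since $\|\hat\Sigma-\Sigma\|\le3\Delta\le\lambda$, we have $\Sigma\preceq\hat\Sigma+\lambda I$. Therefore

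$$
\mathcal E(\hat\beta)\le\|\hat\beta-\beta^*\|_\lambda^2\le\Big(b\sqrt\lambda+2\sqrt{L/n}\Big)^2\le2b^2\lambda+\frac{8L}{n}.
$$

**Stability.** Apply Lemma 2 at $\theta=\bar\beta$. By (1), $g(\bar\beta)=(\hat\Sigma-\bar\Sigma)(\beta^*-\bar\beta)$. The matrix $\Sigma-\bar\Sigma$ has four nonzero entries, each equal to $-\Delta/2$, so its norm is at most $\Delta$. Also $\|\beta^*-\bar\beta\|\le(b-c)+c=b$. Hence $\|g(\bar\beta)\|\le4\Delta b$, and

$$
\|\hat\beta-\bar\beta\|\le\frac{\|\hat\beta-\bar\beta\|_\lambda}{\sqrt\lambda}\le\frac{4b}{\alpha}+2\sqrt{\frac{L}{n\lambda}}\le\rho,
$$

where the last step uses $n\lambda=\alpha\sqrt{120Ln}\ge\alpha\sqrt n$. The same bound holds for the other three estimators, so $\|\hat\beta-\hat\beta'\|\le2\rho$. By Lemma 3, both $\mathcal P(\hat\beta;\hat\beta')$ and $\mathcal P(\hat\beta'';\hat\beta''')$ lie within $2\rho$ of $c/\sqrt{2\pi}$. They therefore differ by at most $4\rho$.

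**Winner's curse.** Since $\mathcal P(\hat\beta;\beta^*)=\mathbb E[bx]=0$, we have $\mathcal R(\hat\beta;\hat\beta')=\mathcal P(\hat\beta;\hat\beta')$. We have just shown that this lies within $2\rho$ of $c/\sqrt{2\pi}=b/\big((2+\lambda)\sqrt{2\pi}\big)$. ∎
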